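# A short derivation of the metamodel likelihood ratio test for implicitly defined models using the fitted slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is available only through a simulator, inference can be based on a quadratic metamodel for Monte Carlo estimates of its log-likelihood. Park (arXiv:2311.09446) obtained a restricted likelihood ratio test for this metamodel, with an $F$ null distribution that accounts for randomness in both the data and the simulations. We give a short, self-contained proof of that result. It rests on one observation: a linear function added to the simulated values changes the fitted slope and leaves the residuals unchanged. A single block diagonal matrix then gives both the likelihood ratio and its distribution. The proof also removes all generalized least squares fits from the test, and shows that two point estimators previously found to be numerically close are identical.

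**keywords:** simulation-based inference, metamodel, restricted likelihood, $F$ test, local asymptotic normality

## 1 Introduction

A *simulated log-likelihood* is a random estimate of a log-likelihood, computed by running a simulator. Inference based on such estimates must allow for the variability of the simulations as well as that of the data.

Diggle and Gratton [3] estimated parameters by maximizing simulated log-likelihoods. Ionides et al. [5] fitted a local quadratic to them and used the delta method to widen confidence intervals for Monte Carlo error. Park [7] observed that the curvature of the mean of a simulated log-likelihood need not match the variance of its slope. A local asymptotic normality (LAN) expansion [7, Proposition 1] then leads to a quadratic metamodel with a random slope. The main result built on this metamodel, [7, Proposition 5], gives a likelihood ratio statistic and its $F$ distribution. It is the source of that paper's tests and confidence regions for the model parameter.

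The statistic is written in terms of two generalized least squares fits to $M-1$ differences of simulated values. The standard derivation for a statistic of this form whitens the differences and forms two projection matrices. It then checks that their difference is a projection, counts ranks, and applies the distribution theory of Gaussian quadratic forms [11].

Our proof has none of these steps. It uses only the slope $\hat g$ of the ordinary weighted quadratic fit at the null value, and the residual sum of squares $R$ of that fit. The random slope adds a matrix $\Gamma$ to the scaled covariance $G$ of $\hat g$ and does not affect the residuals. We deduce that the two generalized sums of squares are
$$
R\qquad\text{and}\qquad R+\hat g^\top(G+\Gamma)^{-1}\hat g .
$$
The $F$ law follows because uncorrelated, jointly normal vectors are independent. The case $\Gamma=0$ gives the conditional test of [7, Proposition 4], so one argument covers both tests.

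The ingredients are classical. Testing a stationary point through the fitted slope is due to Box and Hunter [1], and in one dimension it is Fieller's method [4]. Restricted likelihood is due to Patterson and Thompson [8]. Our minimization formula (S3), which we prove, is a form of a known least squares identity; see Khatri [6] and de Hoog et al. [2]. Rao [10] showed that random regression coefficients leave least squares estimates unchanged. The splitting of a mixed-model covariance along residual contrasts has recently been used for another purpose by Peterlin [9]. Our contribution is to combine these ideas into a direct proof of Park's result. The supplement to [7] was not available to us, so our comparison is with the standard derivation described above.

Section 2 sets out the assumptions, the LAN property and the metamodel. Section 3 states the main result and its consequences, and Section 4 is a discussion. Proofs follow in the supplementary text, where Section S1 contains the whole proof of the main result.

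## 2 Simulation-based inference

### 2.1 Local asymptotic normality of the mean function

The setting is that of [7]. Let $\ell^S(\theta;Y_{1:n})$ be a simulated log-likelihood at $\theta\in\mathbb R^d$, and let $\mu(\theta)$ be its conditional mean given the data $Y_{1:n}$. The *simulation-based proxy* $\theta_*$ is the maximizer of $\mathbb E\,\mu(\theta)$.

**Assumption 1.** We have $\ell^S(\theta;Y_{1:n})=\sum_{i=1}^n\ell_i^S(\theta;Y_i)$, and correspondingly $\mu=\sum_{i=1}^n\mu_i$.

**Assumption 2.** Each $\mu_i$ is of class $C^3$ in $\theta$.

**Assumption 3.** $S_n:=n^{-1/2}\nabla\mu(\theta_*)\Rightarrow\mathcal N(0,K_1)$, with $K_1$ positive definite.

**Assumption 4.** $H_n:=n^{-1}\nabla^2\mu(\theta_*)\to-K_2$ in probability, with $K_2$ positive definite.

**Assumption 5.** For some open ball $B_0\ni\theta_*$, the supremum $\kappa_i$ over $B_0$ of the absolute third-order partial derivatives of $\mu_i$ satisfies $\sup_i\mathbb E\,\kappa_i<\infty$.

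**Assumption 6.** Given the data, $\ell^S(\theta)-\mu(\theta)$ divided by its standard deviation converges in law to $\mathcal N(0,1)$, for each $\theta$ near $\theta_*$.

**Proposition 1** ([7, Proposition 1]). *Under Assumptions 1–5, $S_n\Rightarrow\mathcal N(0,K_1)$, and for every $r<\infty$,*
$$
\sup_{\|t\|\le r}\Big|\mu\big(\theta_*+\tfrac t{\sqrt n}\big)-\mu(\theta_*)-S_n^\top t+\tfrac12t^\top K_2t\Big|\to0\quad\text{in probability.}
$$

Section S3 gives the proof for completeness. It is the classical Taylor argument [12, Chapter 5], and we claim no novelty for it.

### 2.2 Simulation metamodel

Simulations are run at points $\theta_1,\dots,\theta_M$ with known precisions $w_m>0$. Write $\ell\in\mathbb R^M$ for the simulated log-likelihoods, $W=\operatorname{diag}(w_1,\dots,w_M)$, and $\Theta$ for the $M\times d$ matrix with rows $\theta_m^\top$. We use the notation $\|v\|_A^2=v^\top Av$.

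The quadratics $q(\theta)=a+b^\top\theta+\theta^\top c\,\theta$, with $c$ symmetric, form a space $\mathcal Q$ of dimension $p=(d^2+3d+2)/2$. The rank condition of [7] says that a quadratic is determined by its values at the simulation points. We assume this, and identify $q$ with its vector of values, so that $\mathcal Q\subset\mathbb R^M$. We also assume $\nu:=M-p\ge1$.

Proposition 1 and Assumption 6 motivate the following model.

**Definition 1** ([7, Definitions 3 and 4, and Section 4]). The *conditional metamodel* is
$$
\ell\mid Y_{1:n}\sim\mathcal N(q,\sigma^2W^{-1}),
$$
where $q\in\mathcal Q$ and $\sigma^2>0$ depend on the data. The *marginal metamodel* adds that $c=-\frac n2K_2$, and that $b\sim\mathcal N(-2c\theta_*,nK_1)$ independently of $\sigma^2$. The intercept $a$ is arbitrary.

## 3 Uncertainty quantification for the simulation-based proxy

### 3.1 The test statistic and its distribution

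Fix $\tau\in\mathbb R^d$ and consider $H_0:\theta_*=\tau$. The intercept is removed by the differencing matrix $C=(-\mathbf 1,I_{M-1})$. For a symmetric $d\times d$ matrix $\Gamma$, put
$$
\Sigma=W^{-1}+\Theta\Gamma\Theta^\top,\qquad P=C^\top(C\Sigma C^\top)^{-1}C .
$$
The matrix $\hat P$ of [7] is obtained from the plug-in value $\Gamma=n\hat K_1/\hat\sigma^2$. We require only that $C\Sigma C^\top$ be positive definite, as it must be for the likelihood to exist. In particular, $\hat K_1$ may be indefinite.

With $\Gamma$ held fixed, the marginal metamodel likelihood of $C\ell$ is
$$
p_{\rm meta}(\theta_*,c,\sigma^2)\propto\sigma^{-(M-1)}\exp\Big\{-\frac{\|\ell-q\|_P^2}{2\sigma^2}\Big\},\qquad q(\theta)=\theta^\top c\,\theta-2\theta_*^\top c\,\theta. \tag{1}
$$
The log-likelihood ratio, with $c$ ranging over symmetric matrices, is
$$
\mathit{MLLR}_\tau=\log\frac{\sup_{c,\sigma^2}p_{\rm meta}(\tau,c,\sigma^2)}{\sup_{\theta_*,c,\sigma^2}p_{\rm meta}(\theta_*,c,\sigma^2)} .
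$$

Let $\operatorname{vech}c$ list the lower triangular entries of $c$. Define matrices $X$ and $T$ by
$$
X\begin{pmatrix}b\\ \operatorname{vech}c\end{pmatrix}=\big(b^\top\theta_m+\theta_m^\top c\,\theta_m\big)_{m},\qquad
T\operatorname{vech}c=\big(\theta_m^\top c\,\tau-\tfrac12\theta_m^\top c\,\theta_m\big)_{m}.
$$
The two sums of squares in [7] are
$$
R_0=\|\ell-T(T^\top PT)^{-1}T^\top P\ell\|_P^2,\qquad
R_1=\|\ell-X(X^\top PX)^{-1}X^\top P\ell\|_P^2 .
$$
They are denoted there by $\|\{I-S(\tau)\hat P\}\ell\|_{\hat P}^2$ and $(M-1)\hat\sigma^2_{\rm 2nd}$.

Let $(\hat a,\hat b,\hat c)$ be the coefficients of the ordinary weighted fit, which minimizes $\|\ell-q\|_W^2$ over $\mathcal Q$. Let $R=M\hat\sigma^2$ be the minimum. The fitted slope at $\tau$ is linear in $\ell$, so we can define a $d\times M$ matrix $D$ and a $d\times d$ matrix $G$ by
$$
\hat g:=\hat b+2\hat c\tau=D\ell,\qquad G:=DW^{-1}D^\top .
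$$

**Proposition 2** (main result; [7, Proposition 5], with the sums of squares evaluated).

*(a) The matrix $G+\Gamma$ is positive definite, and for every $\ell$,*
$$
R_1=R,\qquad R_0=R+\xi,\qquad\text{where }\ \xi=\hat g^\top(G+\Gamma)^{-1}\hat g. \tag{2}
$$
*If $R>0$, then*
$$
\mathit{MLLR}_\tau=-\frac{M-1}2\log\frac{R_0}{R_1}. \tag{3}
$$

*(b) Suppose that the marginal metamodel and $H_0$ hold, and that $P$ is formed from the true values, so that $\Gamma=nK_1/\sigma^2$. Then*
$$
F:=\frac\nu d\Big(\frac{R_0}{R_1}-1\Big)\sim F_{d,\nu}. \tag{4}
$$

The proof is in Section S1. The next two corollaries are proved in Section S2.

**Corollary 1.** *The second-stage coefficients $(X^\top PX)^{-1}X^\top P\ell$ equal $(\hat b,\operatorname{vech}\hat c)$ for every admissible $\Gamma$. For $\Gamma=n\hat K_1/\hat\sigma^2$,*
$$
F=\frac{\nu}{Md}\,\hat g^\top\big(\hat\sigma^2G+n\hat K_1\big)^{-1}\hat g. \tag{5}
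$$

Thus, when $\hat c$ is invertible, the second-stage estimator $\hat\theta_*$ of [7] is exactly $-\frac12\hat c^{-1}\hat b$. This is also that paper's estimator of the maximizer of $\mu$, called the MESLE. The two are reported there to be very close in numerical examples. For $d=1$, the inequality $F<f$ becomes
$$
(M-3)(\hat b+2\hat c\tau)^2<Mf\,(\hat\sigma^2G+n\hat K_1).
$$
This inequality is quadratic in $\tau$. With $f$ the upper $\alpha$ quantile of $F_{1,M-3}$, it describes the confidence set of [7, Corollary 2].

**Corollary 2** ([7, Proposition 4]). *Under the conditional metamodel, the log-likelihood ratio for the hypothesis $-\frac12c^{-1}b=\tau$ is $-\frac M2\log(1+\xi_0/R)$, where $\xi_0=\hat g^\top G^{-1}\hat g$. Under this hypothesis, $\nu\xi_0/(dR)\sim F_{d,\nu}$.*

### 3.2 Relation to the original statement

Proposition 2 makes three points in [7, Proposition 5] precise. In each case the alternative reading is false.

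1. *Normalization.* The printed version of (3) has $\hat\sigma^2_{\rm 2nd}$ in place of $R_1=(M-1)\hat\sigma^2_{\rm 2nd}$. The factor $M-1$ is needed, since the log ratio must vanish when $\hat g=0$. It is present in the printed version of (4).

2. *The plug-in likelihood.* The ratio $\Gamma$, and hence $\hat P$, stays fixed while $\sigma^2$ is maximized. Holding $K_1$ fixed instead gives a statistic that does not satisfy (3), as Section S2 shows.

3. *Exactness.* The statement in [7] lists Assumptions 1–6, while the distribution of $C\ell$ used there is that of the metamodel. Asymptotic assumptions alone cannot give an exact law. For example, take $d=1$ and let the $Y_i$ be independent random signs. Let $\ell_i^S(\theta;Y_i)$ be $-\frac12(Y_i-\theta)^2$ plus a fresh random sign. All six assumptions hold, but $\ell$ takes only finitely many values.

Without the metamodel, (4) holds as a limit when the simulations are local. This supplementary result is not used in the proof of Proposition 2.

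**Proposition 3.** *Let Assumptions 1–3 and 5 hold, and fix $M$ and $W$. For each $n$, take nonrandom simulation points that satisfy the rank condition and lie within distance $h_n\to0$ of $\theta_*$. Suppose that:*

- *given the data, the simulations are independent with variances $\sigma_n^2/w_m$, and $\sigma_n$ is independent of $S_n$;*
- *for almost every data sequence, the convergence in Assumption 6 holds along each of the $M$ sequences of simulation points;*
- *$nh_n^3/\sigma_n\to0$ in probability.*

*Then, with $\tau=\theta_*$ and $\Gamma=nK_1/\sigma_n^2$, we have $F\Rightarrow F_{d,\nu}$.*

The proof is in Section S3. On the LAN scale $h_n=O(n^{-1/2})$, the last condition holds whenever $\sigma_n$ is bounded away from zero.

## 4 Discussion

Equation (5) identifies the metamodel likelihood ratio test as the Box–Hunter slope test, with the sampling variance $n\hat K_1$ added to the Monte Carlo variance $\hat\sigma^2G$. Once $\hat K_1$ is available, it needs one weighted regression and a $d\times d$ linear solve for each null value.

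The null distribution does not involve the curvature, because the slope at $\tau$ and the residuals both vanish for any quadratic that is stationary at $\tau$. This is why Proposition 3 does not need Assumption 4. As in [7], the exact law requires the true variance ratio, and we have not studied the error caused by estimating it.

# Supplementary text

## S1 Proof of Proposition 2

Let $\mathcal Q_0\subset\mathcal Q$ consist of the quadratics with zero slope at $\tau$.

**Slope and residuals.** For the inner product $u^\top Wv$, let the columns of $Z\in\mathbb R^{M\times\nu}$ be an orthonormal basis of the orthogonal complement of $\mathcal Q$. Put
$$
E=Z^\top W,\qquad L=\begin{pmatrix}D\\E\end{pmatrix}.
$$
The vector $E\ell$ lists the coordinates of the residual. Hence $\|E\ell\|^2=R$, $\ker E=\mathcal Q$ and $\ker L=\mathcal Q_0$.

A linear function is its own fit, and each column of $Z$ has fit zero. Therefore
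$$
D\Theta=I_d,\qquad E\Theta=0,\qquad DZ=0,\qquad EZ=I_\nu. \tag{S1}
$$
In particular, $L$ has full row rank and $\Sigma E^\top=Z$. It follows that
$$
L\Sigma L^\top=\begin{pmatrix}G+\Gamma&0\\0&I_\nu\end{pmatrix}. \tag{S2}
$$

**A minimization formula.** We claim that if $A$ has full row rank and $A\mathbf 1=0$, then
$$
\min_{q\in\ker A}\|\ell-q\|_P^2=(A\ell)^\top(A\Sigma A^\top)^{-1}A\ell. \tag{S3}
$$
The rows of $A$ are linear combinations of those of $C$. So $A\Sigma A^\top$ is positive definite, and $P\Sigma C^\top=C^\top$ gives $P\Sigma A^\top=A^\top$. Put $\lambda=(A\Sigma A^\top)^{-1}A\ell$ and $r=\Sigma A^\top\lambda$. Since $Ar=A\ell$, the vectors $\ell-q$ in (S3) are exactly the vectors $r+v$ with $Av=0$. Since $Pr=A^\top\lambda$,
$$
\|r+v\|_P^2=\lambda^\top A\ell+\|v\|_P^2 .
$$
This is smallest at $v=0$, which proves (S3).

**Part (a).** The kernel of $P$ consists of the constants, and both $(\mathbf 1,X)$ and $(\mathbf 1,T)$ have full column rank. So $R_1$ and $R_0$ are well defined. By the normal equations, they are the minima of $\|\ell-q\|_P^2$ over the column spaces of $X$ and $T$. Adding constants does not change these minima, and it enlarges the two spaces to $\mathcal Q$ and $\mathcal Q_0$. Now take $A=E$ and $A=L$ in (S3). With (S2), this gives (2) and the positive definiteness of $G+\Gamma$.

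Maximizing (1) over $\sigma^2$ gives a constant multiple of $\|\ell-q\|_P^{-(M-1)}$. Up to additive constants, $q$ ranges over $\mathcal Q_0$ under $H_0$. Without $H_0$, its range includes all quadratics with invertible $c$, and these are dense in $\mathcal Q$. The likelihood ratio is therefore $(R_0/R_1)^{-(M-1)/2}$, which is (3).

**Part (b).** Write $\ell=q+\sigma W^{-1/2}\varepsilon$, where $\varepsilon$ is standard normal and independent of the data. Under $H_0$, the slope $g=b+2c\tau$ of $q$ has law $\mathcal N(0,nK_1)$ and is independent of $\sigma$. Since $q-\Theta g\in\mathcal Q_0=\ker L$,
$$
\begin{pmatrix}\hat g\\E\ell\end{pmatrix}=L\ell=L\big(\Theta g+\sigma W^{-1/2}\varepsilon\big).
$$
Given $\sigma$, the vector in parentheses has law $\mathcal N(0,\sigma^2\Sigma)$. By (S2), $\hat g$ and $E\ell$ are then independent, with laws $\mathcal N(0,\sigma^2(G+\Gamma))$ and $\mathcal N(0,\sigma^2I_\nu)$. Hence $\xi/\sigma^2$ and $R/\sigma^2$ are independent $\chi_d^2$ and $\chi_\nu^2$ variables. By (2), $F=(\xi/d)/(R/\nu)\sim F_{d,\nu}$. This law does not depend on $\sigma$, so it also holds unconditionally. ∎

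## S2 Proofs of the corollaries and details for Section 3.2

**Proof of Corollary 1.** For $A=E$, the vector $r$ in the proof of (S3) is $ZZ^\top W\ell$, the residual of the ordinary weighted fit. Also, $\|v\|_P=0$ only for constant $v$. So the minimizers of $\|\ell-q\|_P^2$ over $\mathcal Q$ differ from the ordinary fit only in their intercept, which is the first claim. Substituting $R=M\hat\sigma^2$ and the value of $\Gamma$ into $F=\nu\xi/(dR)$ gives (5). ∎

**Proof of Corollary 2.** Take $\Gamma=0$. The proof of (S3) applies with $W$ in place of $P$, because $W\Sigma=I$. The minima of $\|\ell-q\|_W^2$ over $\mathcal Q$ and $\mathcal Q_0$ are thus $R$ and $R+\xi_0$. The null quadratics are dense in $\mathcal Q_0$, and the conditional likelihood maximized over $\sigma^2$ is proportional to $\|\ell-q\|_W^{-M}$. This gives the ratio. The distribution follows as in part (b), conditionally on the data and with $g=0$. ∎

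To match the notation of [7], let $U=(\mathbf 1,X)^\top W(\mathbf 1,X)$, and let $J$ be the matrix of the map $(b,\operatorname{vech}c)\mapsto b+2c\tau$. Then $D=(0,J)U^{-1}(\mathbf 1,X)^\top W$. Hence $G=JV^{-1}J^\top$, where $V$ is the Schur complement of the upper left entry of $U$. This is the matrix that appears in [7, Proposition 4].

**Holding $K_1$ fixed.** Apply (2) with $\Gamma=nK_1/s$, separately for each value $s$ of $\sigma^2$. Up to a common constant, the likelihoods maximized over the mean, without and with $H_0$, are
$$
f(s)=\det\{C(sW^{-1}+n\Theta K_1\Theta^\top)C^\top\}^{-1/2}e^{-R/(2s)}
\quad\text{and}\quad
f(s)\,e^{-\hat g^\top(sG+nK_1)^{-1}\hat g/2}.
$$
Let $R\downarrow0$ with $\hat g\ne0$ fixed, and put $x=\hat g^\top(nK_1)^{-1}\hat g$. Because $d<M-1$, we have $f(R)\to\infty$, while $f$ stays bounded on $s\ge\delta$ for each $\delta>0$. Both suprema are therefore governed by $s\to0$, and the log ratio tends to $-x/2$. With $\Gamma=nK_1/\hat\sigma^2$, the right side of (3) tends instead to $-\frac{M-1}2\log(1+x/M)$, which is strictly larger.

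## S3 Proofs of the asymptotic results

Let $q_n$ be the second-order Taylor polynomial of $\mu$ at $\theta_*$. Taylor's theorem gives, for $\theta\in B_0$,
$$
|\mu(\theta)-q_n(\theta)|\le n\Lambda_n\|\theta-\theta_*\|^3,\qquad
\Lambda_n=\frac{d^{3/2}}{6n}\sum_{i=1}^n\kappa_i. \tag{S4}
$$
By Assumption 5 and Markov's inequality, $\Lambda_n=O_p(1)$.

**Proof of Proposition 1.** The first claim is Assumption 3. For large $n$, (S4) bounds the supremum by $\frac12r^2\|H_n+K_2\|+r^3\Lambda_n/\sqrt n$. This is $o_p(1)$ by Assumption 4. ∎

**Proof of Proposition 3.** Write $\ell=q_n+\rho_n+\sigma_nW^{-1/2}\varepsilon_n$, where $\rho_n$ lists the Taylor remainders and $\varepsilon_n$ the standardized simulation errors. By (S4), $\rho_n/\sigma_n=o_p(1)$. Put
$$
z_n=\begin{pmatrix}K_1^{-1/2}S_n\\ \varepsilon_n\end{pmatrix},\qquad
\Omega_n=(L\Sigma L^\top)^{-1/2}L\,\big(\Theta\Gamma^{1/2},\ W^{-1/2}\big).
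$$
The matrix $\Omega_n$ has orthonormal rows and is random only through $\sigma_n$. Since $q_n-\sqrt n\,\Theta S_n\in\ker L$,
$$
\sigma_n^{-1}(L\Sigma L^\top)^{-1/2}L\ell=\Omega_nz_n+o_p(1). \tag{S5}
$$

Fix $x\in\mathbb R^{d+\nu}$, and note that $\|\Omega_n^\top x\|=\|x\|$. Conditioning on the data, and then using the independence of $S_n$ and $\sigma_n$, gives
$$
\begin{aligned}
\big|\mathbb E\,e^{ix^\top\Omega_nz_n}-e^{-\|x\|^2/2}\big|
\le{}&\mathbb E\sup_{\|v\|\le\|x\|}\big|\mathbb E(e^{iv^\top\varepsilon_n}\mid Y_{1:n})-e^{-\|v\|^2/2}\big|\\
&+\sup_{\|u\|\le\|x\|}\big|\mathbb E\,e^{iu^\top K_1^{-1/2}S_n}-e^{-\|u\|^2/2}\big| .
\end{aligned}
$$
Weak convergence implies locally uniform convergence of characteristic functions. The first term therefore tends to zero, by the hypotheses on the simulations and bounded convergence. The second tends to zero by Assumption 3.

Hence the vector (S5) converges in law to $\mathcal N(0,I_{d+\nu})$. By (S2), its first $d$ and last $\nu$ coordinates have squared norms $\xi/\sigma_n^2$ and $R/\sigma_n^2$. In particular $\mathsf P(R=0)\to0$, so $F$ may be defined arbitrarily on that event. The continuous mapping theorem gives $F\Rightarrow F_{d,\nu}$. ∎
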